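\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{informaltheorem}{Informal Theorem}
\def\Ex{\mathbb{E}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\H{\mathcal{H}}
\def\V{\mathcal{V}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\eps{\epsilon}
\def\mtr{m_{\mathrm{Trans}}}
\def\mpac{m_{\mathrm{PAC}}}
\def\de{d_{\mathrm{easy}}}
\def\dt{d_{\mathrm{tie}}}

\title{How Much Harder Is Transductive Learning than PAC Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dughmi, Kalayci and York proved that the agnostic transductive and PAC models are essentially equivalent for binary classification, and conjectured the same for most natural losses. The known general reduction from transductive to PAC learning multiplies the sample complexity by $1/\eps$. For finite label spaces, we determine both the largest possible gap and the losses that have a polynomial gap. Learners may be improper and randomized, and constants depend only on the loss.
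\begin{enumerate}
\item We give a black-box reduction that loses a factor of only $\eps^{-1/3}\log^3(1/\eps)$, plus a class-independent additive term. It applies to every loss on a finite label space, and to list learning over any label space. The exponent $1/3$ is optimal, already for lists of two out of four classes.
\item We classify all losses on finite label spaces by a finite condition, the presence of a \emph{hidden tie}. A loss with a hidden tie separates the models polynomially. For any other loss, the models are equivalent for every hypothesis class up to a factor $\log^2(1/\eps)$. This includes all cost matrices with positive off-diagonal entries.
\end{enumerate}
\end{abstract}

\section{Introduction}

A transductive learner is tested on a point removed from an adversarial sample. A PAC learner is tested on a fresh draw from a distribution, which may repeat a training point. In the agnostic setting this difference matters: what the PAC learner gains over the benchmark on repeated points can pay for what it loses on new ones. The known way to neutralize this effect is to train on only an $\eps$ fraction of the sample, at the cost of a factor $1/\eps$ in sample complexity \cite{ADDST}.

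Dughmi, Kalayci and York \cite{DKY} showed that this cost is unnecessary for binary classification, and asked how far their theorem extends. We answer this question, up to logarithms, for every loss on a finite label space. The cost is never more than about $\eps^{-1/3}$, it is sometimes that large, and one can read from the loss matrix whether it is polynomial at all.

\subsection{Background}

Fix a domain $\X$, a label space $\Y$, and a nonempty class $\H\subseteq\Y^\X$. A \emph{loss} is a function $\ell:\Y\times\Y\to[0,1]$ with $\ell(y,y)=0$, whose first argument is the prediction. We extend it bilinearly to finitely supported distributions, and call such a distribution in the first argument a \emph{mixed prediction}. In the \emph{$r$-list loss}, $\Y$ consists of the nonempty sets of at most $r$ classes, and $\ell(a,y)=\mathbf 1[y\not\subseteq a]$.\footnote{Usually the true labels in list learning are singletons. Theorems~\ref{thm:reduction} and~\ref{thm:list} also hold under this restriction: for list losses the reduction only shows the PAC learner examples from the data, and the lower bound uses singleton labels.}

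All learning in this paper is agnostic. Write $L_\D(h)=\Ex_{(x,y)\sim\D}\,\ell(h(x),y)$. Let $\mpac(\eps,\delta)$ be the least positive number of i.i.d.\ examples from which some learner, for every $\D$, outputs $\hat h$ with $L_\D(\hat h)\le\inf_{h\in\H}L_\D(h)+\eps$ with probability at least $1-\delta$. We abbreviate $\mpac(\eps)=\mpac(\eps,1/2)$. The \emph{transductive loss} of a learner $A$ on a sample $S=((x_i,y_i))_{i\le n}$ is
\[
L^{\mathrm{Trans}}_S(A)=\frac1n\sum_{i=1}^n\Ex\,\ell(A(S_{-i})(x_i),y_i),
\]
where the expectation is over the learner's coins. Its \emph{error} is this quantity minus the least average loss of a hypothesis on $S$. Let $\mtr(\eps)$ be the least $n_0$ such that error $\eps$ can be guaranteed on all samples of each size $n\ge n_0$.

Two sample complexities are \emph{essentially equivalent} in the sense of \cite{DKY} if they agree up to constant rescaling of $\eps,\delta$ and an additive class-independent polynomial in $1/\eps,1/\delta$. Building on \cite{ACSZ}, that paper proves
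\[
\mpac(\eps,\delta)\le\mtr(\eps/4)+O\big(\eps^{-2}\log(1/(\eps\delta))\big)
\]
for every bounded loss, so the issue is to bound $\mtr$ by $\mpac$. For binary classification it does so by proving $\mtr(\eps)=O(\mathrm{VC}(\H)/\eps^2)$.

The closest later work is by Dewasurendra \cite{Dew}, who settles the multiclass 0-1 loss over arbitrary label spaces, up to logarithms, through combinatorial dimensions. That work does not give a black-box reduction for general losses. Sharp leave-one-out bounds are also known for binary classes at each noise level \cite{MQZ}, for partial concept classes \cite{Zou}, and for finite classes of real-valued experts \cite{GQ}. Pabbaraju \cite{Pab} determines the worst-case PAC sample complexity of list learning in terms of dimensions, up to logarithms in the agnostic case. Our aim is to compare the two models class by class, for an arbitrary loss matrix.

\subsection{Our Results}

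We study the following question.
\begin{quote}\emph{For a fixed loss, by how much can the transductive sample complexity of a class exceed its PAC sample complexity?}\end{quote}

Our main result lowers the exponent in the general reduction from $1$ to $1/3$.

\begin{informaltheorem}
For every loss on a finite label space, and for list learning over any label space, $\mtr(\eps)\le\tilde O\big(\eps^{-1/3}\mpac(\eps)+\eps^{-2}\big)$. Only powers of $\log(1/\eps)$ and constants depending on the loss are hidden.
\end{informaltheorem}

The reduction runs the PAC learner on slightly reweighted versions of the sample. Either some run beats the benchmark by a clear margin, or the runs yield short approximate descriptions of the benchmark's losses at every scale. A chaining argument turns these descriptions into a transductive learner. No reduction has a better exponent.

\begin{informaltheorem}
For lists of two out of four classes, there are arbitrarily hard hypothesis classes with $\mtr(\eps)=\Omega(\eps^{-1/3}\mpac(\eps))$.
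\end{informaltheorem}

In this example two sets of predictions are tied for optimality, although no two of their members are. We call this a hidden tie, and show that it is the only source of a polynomial gap.

\begin{informaltheorem}
A loss on a finite label space separates the two models polynomially if it has a hidden tie. Otherwise $\mtr(\eps)=O\big(\log^2(1/\eps)(\mpac(\eps)+\eps^{-2})\big)$ for every class. For a family of losses containing all pseudometrics, no logarithm is needed.
\end{informaltheorem}

The last assertion contains the binary theorem of \cite{DKY}, up to the constant. Sections~\ref{sec:reduction}, \ref{sec:list} and~\ref{sec:dichotomy} prove the three results in order. The symbols $c$, $C$ and $O(\cdot)$ denote or hide positive constants that depend only on $\ell$, and $\eps$ is assumed smaller than such a constant. We make no claim of computational efficiency.

\section{Reduction from Transductive to PAC Learning}\label{sec:reduction}

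Call $\ell$ \emph{roundable} if it takes values in a finite set $\V$ and there is $\theta\in(0,1/4)$ with two properties. First, distinct elements of $\V$ differ by more than $4\theta$. Second, if $u:\Y\to\V$ and some mixed prediction $p$ has $\ell(p,\cdot)\le u+2\theta$, then some mixed prediction $p'$ has $\ell(p',\cdot)\le u$.

\begin{theorem}\label{thm:reduction}
For every roundable loss and every class $\H$,
\begin{equation}\label{eq:main}
\mtr(\eps)\le C\log^3(1/\eps)\left(\frac{\mpac(c\eps^{2/3})}{\eps^{2/3}}+\frac{\mpac(\theta/2)}{\eps^{4/3}}+\frac1{\eps^2}\right).
\end{equation}
If $\Y$ is finite or $\ell$ is a list loss, then $\ell$ is roundable and
\begin{equation}\label{eq:third}
\mtr(\eps)\le C\,\frac{\log^3(1/\eps)}{\eps^{1/3}}\,\mpac(\eps)+C\,\frac{\log^4(1/\eps)}{\eps^2}.
\end{equation}
\end{theorem}

The second part follows from the first by a padding argument, given in Appendix~\ref{app:padding}. To prove \eqref{eq:main}, put
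\[
\tau=\eps^{2/3},\quad \Lambda=\log(1/\eps),\quad m=\mpac(\tau),\quad s=\mpac(\theta/2),\quad M=\tau m+s+1/\tau.
\]
We may assume $M<\infty$. After rescaling $\eps$, it suffices to obtain error $O(\eps)$ whenever $n\ge C_0\Lambda^3M/\tau^2$, for a large constant $C_0$.

The \emph{profile} of a predictor $p$, which may make mixed predictions, is the function $(x,y)\mapsto\ell(p(x),y)$. We write $P_Sf$ for the average of $f$ over $S$, and $v$ for the profile of a hypothesis $h\in\H$. A \emph{draw} from $S$ is an independent uniformly random index together with its example. The \emph{log-size} of a set is the logarithm of its cardinality.

We need three lemmas. The constructions in the first two use only their draws and the PAC learners, and do not depend on $h$.

\begin{lemma}[Fine cover]\label{lem:fine}
From $O(s\Lambda/\eps)$ draws from $S$ one can construct a set $G$ of profiles, of log-size $O(s\Lambda^2)$, such that $\Ex\min_{f\in G}P_S(f-v)_+\le2\eps$ for every $h\in\H$.
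\end{lemma}

Choosing directly from $G$ would cost about $\sqrt{M/n}\approx\tau$, which is too much. The next lemma supplies smaller sets at coarser scales. Call a profile $f$ a \emph{winner} on $S$ if $P_S(f-v)\le-2\tau$.

\begin{lemma}[Coarse covers]\label{lem:coarse}
Let $16\tau/\theta\le\alpha\le1/2$. From $O(m\Lambda)$ draws from $S$ one can construct a set $W$ of profiles and a set $F$ of $[0,1]$-valued functions, both of log-size $O(\Lambda M\tau/\alpha)$, such that for every $h\in\H$,
\[
\Ex\Big[\mathbf 1[W\text{ contains no winner}]\cdot\min_{f\in F}P_S|f-v|\Big]\le4\alpha.
\]
\end{lemma}

The members of $F$ need not be profiles. They serve only as intermediate links in the following leave-one-out form of chaining \cite{Dud,AB}.

\begin{lemma}[Chaining]\label{lem:chain}
Let $F_1,\dots,F_J$ be nonempty sets of functions $\X\times\Y\to[0,1]$, with $F_J$ consisting of profiles. Suppose $\log|F_j|\le\kappa_j$, where $1\le\kappa_1\le\dots\le\kappa_J\le n/4$, and let $\eta_1,\dots,\eta_J\in(0,1/2]$. There is a learner whose transductive loss on every $S$ of size $n$ is at most $\frac2{\sqrt n}+6\sum_j\frac{\kappa_j}{\eta_jn}$ plus the smaller of
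\[
\text{\rm(I)}\ \min_{f\in F_J}P_Sf+6\sqrt{\frac{\kappa_J}n},
\qquad
\text{\rm(II)}\ \min_{f_1\in F_1,\dots,f_J\in F_J}\Big(P_Sf_J+4\sum_{j=1}^J\eta_jP_S|f_j-f_{j-1}|\Big),
\]
where $f_0=0$.
\end{lemma}

We first show how these lemmas give the theorem. Let $J-1$ be the largest $j$ with $2^{-j}\ge16\tau/\theta$. Thus $2^J=\Theta(1/\tau)$ and $J=O(\Lambda)$.

\begin{algorithm}[ht]
\caption{A transductive learner built from PAC learners}\label{alg:main}
Construct $G$ from $S$ by Lemma~\ref{lem:fine}. Delete the drawn indices, leaving $S'$.\;
For each $j<J$, construct $(W_j,F_j)$ from $S'$ by Lemma~\ref{lem:coarse} with $\alpha=2^{-j}$. Then delete all the drawn indices, leaving $S''$.\;
Set $F_J=G\cup W_1\cup\dots\cup W_{J-1}$, and $\eta_j=2^j\eps/\Lambda$ for $j\le J$.\;
Run the learner of Lemma~\ref{lem:chain} on $S''$, with a test index uniform in $S''$.\;
\end{algorithm}

\begin{proof}[Proof of \eqref{eq:main}]
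Algorithm~\ref{alg:main} is written as an experiment that also generates the test index. The joint law of all the indices is invariant under permutations of $[n]$. Hence the test index is uniform in $[n]$, and $\Ex P_{S''}v=P_Sv$. Given the test index, the learner samples the other indices from their conditional law, which never uses the test example. So the algorithm is a valid transductive learner.

For large $C_0$, the first step makes $O(M\Lambda/\eps)\le n/2$ draws. The second makes $O(\Lambda^2M/\tau)\le\tau|S'|$ draws. In particular $|S''|\ge|S'|/2\ge n/4$. We may take $\kappa_j=C\Lambda M\tau2^j$ for $j<J$, and $\kappa_J=C\Lambda^2M$. Then $\eta_J\le1/4$, and $6\sqrt{\kappa_J/|S''|}\le\tau$ for large $C_0$. Since $\tau^3=\eps^2$, the additive term in Lemma~\ref{lem:chain} is
\[
O\Big(\frac1{\sqrt n}+\frac{\Lambda^3M\tau}{\eps n}\Big)=O(\eps).
\]

Let $h$ be optimal on $S$. If some $W_j$ contains a winner $f$ on $S'$, then $P_{S''}(f-v)\le-\tau$, because at most $\tau|S'|$ indices were deleted. In this case (I) is at most $P_{S''}v$.

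Otherwise we use (II). Apply the triangle inequality through $v$, together with the pointwise bound $f_J+4\eta_J|f_J-v|\le v+2(f_J-v)_+$. This shows that (II) is at most
\[
P_{S''}v+4\eta_1+2\min_{f\in G}P_{S''}(f-v)_++12\sum_{j<J}\eta_j\min_{f\in F_j}P_{S''}|f-v|.
\]
On nonnegative functions, $P_{S''}\le2P_{S'}\le4P_S$. Taking expectations and using Lemmas~\ref{lem:fine} and~\ref{lem:coarse}, the error is $O(\eps+\sum_{j<J}\eta_j2^{-j})=O(\eps)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fine}: Boosting}

Both covers rest on one boosting statement. It combines the minimax proof of the hard-core lemma \cite{Imp} with the sampling step of \cite{MY}. Building covers from the outputs of a learner is an idea of \cite{HKLM}.

Fix $\theta\in(0,1)$ and $\alpha\in(0,1/2]$, and let $R=\lceil2\theta^{-2}\log(1/\alpha)\rceil$. A \emph{bundle} $\mathsf B$ is a random nonempty subset of a fixed finite subset of $[-1,1]^N$. Call it \emph{adequate} if
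\[
\Ex\min_{u\in\mathsf B}\tfrac1N\langle\zeta,u\rangle\le\theta\alpha\qquad\text{for every $\zeta\in[0,1]^N$ with }\textstyle\sum_i\zeta_i=\alpha N.
\]

\begin{claim}\label{clm:boost}
\emph{(a)} One can choose a vector from each of $R$ independent copies of an adequate bundle so that, in expectation, their average exceeds $2\theta$ on at most a $2\alpha$ fraction of the coordinates.

\emph{(b)} Suppose a randomized rule with finite range maps $s\ge1$ indices to a vector $u\in[-1,1]^N$. Suppose that for every distribution $w$ on $[N]$, i.i.d.\ input from $w$ gives $\langle w,u\rangle\le\theta/2$ with probability at least $1/2$. Draw $O_\theta(1)$ pools of $\lceil4s/\alpha\rceil$ uniform indices, and run the rule on every subsequence of length $s$ of every pool. The outputs form an adequate bundle, and the number of runs is $\exp(O_\theta(s\log(1/\alpha)))$.
\end{claim}

\begin{proof}
(a) The expectations of randomized selections from the bundle form a compact convex set. By the minimax theorem, some selection has expectation $\bar u$ with $\frac1N\langle\zeta,\bar u\rangle\le\theta\alpha$ for all admissible $\zeta$. Fewer than $\alpha N$ coordinates of $\bar u$ exceed $\theta$, since otherwise we could support $\zeta$ on them. Apply this selection to each copy. By Hoeffding's inequality, at every other coordinate the average exceeds $2\theta$ with probability at most $e^{-R\theta^2/2}\le\alpha$.

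(b) Fix $\zeta$, and retain each occurrence of $i$ in a pool with probability $\zeta_i$. The number retained is binomial with mean at least $4s$, so it is at least $s$ with probability at least $1/2$ by Chebyshev's inequality. In that case the first $s$ retained indices are i.i.d.\ from $\zeta/(\alpha N)$. So each pool yields a vector with $\frac1N\langle\zeta,u\rangle\le\theta\alpha/2$ with probability at least $1/4$. With $O_\theta(1)$ pools, all fail with probability at most $\theta/2$, and $\frac1N\langle\zeta,u\rangle\le\alpha$ always holds. Finally, a pool has at most $(5e/\alpha)^s$ subsequences of length $s$.
\end{proof}

To prove Lemma~\ref{lem:fine}, take $\alpha=\eps$. Apply part (b) to the rule that runs the PAC learner of accuracy $\theta/2$ and returns the values of $f-v$ on $S$, where $f$ is the profile of the output. The runs themselves do not require knowing $v$.

For each choice of one output from each of $R$ copies, let $p$ be their uniform mixture. At each $x$, let $u(y)$ be the least element of $\V$ with $\ell(p(x),y)\le u(y)+2\theta$. Choose $p'(x)$ with $\ell(p'(x),\cdot)\le u$, by roundability. Let $G$ consist of the profiles of these predictors $p'$. Its log-size is $O(Rs\Lambda)$. Wherever the profile of $p$ is at most $v+2\theta$, that of $p'$ is at most $v$. Part (a) now gives the lemma. \qed

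\subsection{Proof of Lemma~\ref{lem:coarse}: Tilting Argument}

Write $n=|S|$ and $P=P_S$. Put $t=16\tau/(\theta\alpha)\le1$ and $D=mt^2\alpha/2=O(M\tau/\alpha)$.

A \emph{batch} is built as follows. Make $m$ pairs of draws from $S$. Then repeat the following $\lceil e^{24D+3}\rceil$ times, independently: pick one member of each pair by a fair coin, run the PAC learner of accuracy $\tau$ on the picked examples, and record the profile of its output. The next claim says that a batch behaves as though it had sampled from any prescribed small reweighting of $S$. It uses the familiar principle that simulating a distribution takes a number of trials exponential in a relative entropy (see, e.g., \cite{HJMR}).

\begin{claim}\label{clm:tilt}
Let $\xi\in[-1,1]^n$ satisfy $P\xi^2\le t^2\alpha$. With probability at least $1/10$, a batch contains a winner or a profile $f$ with $P[\xi(f-v)]\le8\tau$.
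\end{claim}

\begin{proof}
Consider biased coins that pick $i$ from the pair $(i,i')$ with probability $\frac12+\frac{\xi_i-\xi_{i'}}4$. The picked indices are then i.i.d., with probabilities $\frac1n\big(1+\frac{\xi_i-P\xi}2\big)$. By the PAC guarantee, with probability at least $1/2$ the resulting profile satisfies
\begin{equation}\label{eq:success}
\big(1-\tfrac12P\xi\big)P(f-v)+\tfrac12P[\xi(f-v)]\le\tau.
\end{equation}
Unless $f$ is a winner, the first term is at least $-3\tau$, and \eqref{eq:success} gives $P[\xi(f-v)]\le8\tau$.

Condition on the pairs. Let $a$ and $a_0$ be the probabilities of \eqref{eq:success} under biased and fair coins, and let $Z$ be the relative entropy of the biased coins with respect to the fair ones. A pair contributes at most $(\xi_i-\xi_{i'})^2/4$ to $Z$, so $\Ex Z\le mP\xi^2/2\le D$. Since $\Ex a\ge1/2$, we have $\Pr[a\ge1/4]\ge1/3$. By Markov's inequality, with probability at least $1/6$ both $a\ge1/4$ and $Z\le6D$.

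The data processing inequality gives $Z\ge a\log(1/a_0)-\log2$. On the event just described, therefore, $a_0\ge e^{-24D-3}$. So some run in the batch satisfies \eqref{eq:success} with probability at least $(1-1/e)/6>1/10$.
\end{proof}

Let a \emph{collection} be the union of a constant number $b$ of independent batches, where $(9/10)^b\le\theta/2$. Build $R=O(\Lambda)$ independent collections, and let $W$ be their union. For each choice of one profile from each collection, average the chosen profiles and round the result pointwise to a nearest element of $\V$. Let $F$ be the set of rounded averages. The bounds on the draws and the log-sizes follow, using $M\tau\ge1$.

For the analysis, associate with a collection a bundle in $[-1,1]^{2n}$. It is $\{0\}$ if the collection contains a winner. Otherwise it consists of the vectors $(f-v,\,v-f)$, evaluated on $S$, for $f$ in the collection.

This bundle is adequate. Indeed, given $\zeta=(\zeta^+,\zeta^-)$, put $\chi=(\zeta^+-\zeta^-)/2$. Then $P\chi^2\le\alpha$, and
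\[
\tfrac1{2n}\langle\zeta,(f-v,\,v-f)\rangle=P[\chi(f-v)].
\]
By Claim~\ref{clm:tilt} with $\xi=t\chi$, the minimum over the bundle is at most $8\tau/t=\theta\alpha/2$, except with probability $\theta/2$. It is always at most $\alpha$.

Choose vectors by Claim~\ref{clm:boost}(a). When $W$ has no winner, they come from actual profiles. Wherever the average of those profiles is within $2\theta$ of $v$, it rounds to $v$ exactly. The expected number of other indices, counted on the event that there is no winner, is at most $2\alpha\cdot2n$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}: Chaining on a Random Half}

Put each training index in a set $T$ independently with probability $1/2$. The learner will choose a profile $\hat f\in F_J$ using only the examples $z_i=(x_i,y_i)$ with $i\in T$. If we instead sample $T$ from all of $[n]$, its transductive loss is $\frac2n\Ex\sum_{i\notin T}\hat f(z_i)$. As in \cite{Dew}, the problem thus becomes one of generalization within a finite population.

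For $|z|\le1/2$ we have $e^{-4z^2}\le1-2z^2\le1-(e^z-1)^2$, which rearranges to $e^z+e^{-z-4z^2}\le2$. Let $g$ take values in $[-1,1]$ and let $\eta\le1/2$. Taking $z=\eta g(z_i)$ and using independence gives
\begin{equation}\label{eq:mgf}
\Ex\exp\Big(\eta\sum_{i\notin T}g(z_i)-\eta\sum_{i\in T}\big(g+4\eta|g|\big)(z_i)\Big)\le1.
\end{equation}
Let $E_0=F_J$ and $\eta_0=\sqrt{\kappa_J/n}$. For $j\ge1$, let $E_j$ be the set of differences $f_j-f_{j-1}$, so that $\log|E_j|\le2\kappa_j$. For $g\in E_j$ define
\[
\Psi_j(g)=\sum_{i\in T}\big(g+4\eta_j|g|\big)(z_i)+\frac{\log|E_j|}{\eta_j},
\qquad
Z_j=\max_{g\in E_j}\Big(\sum_{i\notin T}g(z_i)-\Psi_j(g)\Big)_+.
\]
By \eqref{eq:mgf} and a union bound, $\Pr[Z_j>r]\le e^{-\eta_jr}$. Hence $\Ex Z_j\le1/\eta_j$.

Give a single profile $f\in F_J$ the score $\Psi_0(f)$, and a chain $(f_1,\dots,f_J)$ the score $\sum_{j\ge1}\Psi_j(f_j-f_{j-1})$. The learner finds the candidate of least score and takes its last function as $\hat f$. By telescoping, $\sum_{i\notin T}\hat f(z_i)$ is at most this score plus $\sum_{j\ge0}Z_j$. So for every fixed candidate, the transductive loss is at most
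\[
\frac2n\,\Ex[\text{score of the candidate}]+\sum_{j=0}^J\frac2{\eta_jn}.
\]
For the best single profile, the first term is at most (I). For the best chain, it is at most (II) plus $4\sum_{j\ge1}\kappa_j/(\eta_jn)$. The lemma follows because every $\kappa_j\ge1$. \qed

\section{A Matching Separation for List Learning}\label{sec:list}

Call a loss \emph{$\gamma$-separating} if, for all $a\ge1$, all $\delta\in(0,1)$ and all sufficiently small $\eps$, there are finite classes with arbitrarily large $\mtr(\eps)$ and
\[
\mtr(\eps)\ge\frac ca\,\eps^{-\gamma}\,\mpac(\eps/a,\delta).
\]
For $\gamma>0$ this rules out essential equivalence, since neither rescaling $\eps$ nor a class-independent additive term can close the gap.

\begin{theorem}\label{thm:list}
The $2$-list loss on four classes is $\frac13$-separating. Hence the exponent $1/3$ in \eqref{eq:third} is optimal.
\end{theorem}

\subsection{Preliminaries on Ties and Block Classes}

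From now on $\Y$ is finite and $k=|\Y|$. For a distribution $q$ on $\Y$, let $\phi(q)=\min_a\ell(a,q)$. For nonempty $B\subseteq\Y$, let
\[
\ell_B(y)=\min_{a\in B}\ell(a,y),\qquad\ell_B(q)=\Ex_{y\sim q}\,\ell_B(y).
\]
\begin{itemize}
\item $B$ is \emph{easy} if some mixed prediction $p_B$ satisfies $\ell(p_B,\cdot)\le\ell_B$. In that case $\ell_B(q)\ge\phi(q)$ for all $q$.
\item Easy sets $B,B'$ \emph{tie} if, for some $q$, we have $\ell_B(q)=\ell_{B'}(q)=\phi(q)$ while $\ell_B$ and $\ell_{B'}$ differ somewhere on the support of $q$.
\item Two labels tie if their singletons do. A set is \emph{tie-free} if no two of its members tie.
\item A tie between $B$ and $B'$ is \emph{hidden} if $B\cup B'$ is tie-free.
\end{itemize}

Given tied sets $B,B'$, let $\H_K$ be the class of functions on $[K]$ whose values lie all in $B$ or all in $B'$.

\begin{lemma}\label{lem:blocks}
Let $0<\gamma<1/2$. Suppose that for all large $K$ and all $N\ge0$, some learner for $\H_K$ with $N$ examples has expected excess risk at most $C\big(K^{1/2-\gamma}/(N+1)+K^{-1/2-\gamma}\big)$ under every distribution. Then $\ell$ is $2\gamma$-separating.
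\end{lemma}

\begin{proof}
Let $\H$ consist of the functions on $d$ disjoint copies of $[K]$, called blocks, whose restriction to each block is in $\H_K$.

Take each of the $dK$ points once, with independent labels from the distribution $q$ that witnesses the tie. Every learner has expected transductive loss at least $\phi(q)$. On a block, the best hypothesis has expected total loss
\[
\Ex\min\Big\{\sum_{i=1}^K\ell_B(y_i),\sum_{i=1}^K\ell_{B'}(y_i)\Big\}=K\phi(q)-\frac12\Ex\Big|\sum_{i=1}^K(\ell_B-\ell_{B'})(y_i)\Big|\le K\phi(q)-c\sqrt K,
\]
because the summands are i.i.d., bounded, centered and not identically zero. With $K=\lfloor(c/(2\eps))^2\rfloor$, we get $\mtr(\eps)>dK$.

Now let $\eps'=\eps/a$, with $\eps$ small enough that $CK^{-1/2-\gamma}\le\eps'/4$. Let $m=\lceil8CdK^{1/2-\gamma}/\eps'\rceil$, and let $d\to\infty$ with everything else fixed. The PAC learner uses a Poisson$(m/2)$ number of examples, which exceeds $m$ with probability $o(1)$. A block of mass $\nu_j$ then receives $N_j\sim\mathrm{Poisson}(m\nu_j/2)$ examples, independently of the other blocks.

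If $N_j\ge m^{1/3}$, run empirical risk minimization over the finite class $\H_K$ on that block. Its excess risk is nonnegative and has expectation $o(1)$, uniformly over distributions. Otherwise run the assumed learner. The total excess risk is $\sum_j\nu_jr_j$, where the blockwise excess risks $r_j\in[-1,1]$ are independent.

A block with $\nu_j>m^{-1/2}$ has $N_j\ge m^{1/3}$ with probability $1-o(1)$. Together these blocks contribute $o(1)$ in expected absolute value. The contribution of the other blocks has variance at most $m^{-1/2}$. Since $\Ex\frac1{N_j+1}\le\frac2{m\nu_j}$, its mean is at most
\[
2CdK^{1/2-\gamma}/m+\eps'/4+o(1)\le\eps'/2+o(1).
\]
By Chebyshev's inequality, $\mpac(\eps',\delta)\le m=O(adK^{1-\gamma})$ for all large $d$. Finally, $K^\gamma=\Theta(\eps^{-2\gamma})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}

The learner below trades a majority vote against memorization. This trade-off is known from agnostic learning with deterministic labels \cite{BU}, where Ben-David, Hanneke, Mansouri and Shaeiri \cite{BHMS} obtain sample complexity $\tilde O(K^{1/3}/\eps)$ in terms of the diameter $K$. Here the labels need not be deterministic: when they are noisy, a list gains over a single class.

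Take $B=\{\{1\},\{2\}\}$ and $B'=\{\{3\},\{4\}\}$. These sets are easy, with $p_B=\{1,2\}$ and $p_{B'}=\{3,4\}$. They tie at the uniform distribution $q_0$ on the four singletons. By Lemma~\ref{lem:blocks} with $\gamma=1/6$, it suffices to achieve expected excess risk $O(K^{1/3}/(N+1))$.

Every hypothesis loses $1$ on a label that is a pair, so the learner may discard such examples. If singleton labels have mass $\beta>0$ and $N'$ examples remain, then $\beta\,\Ex\frac1{N'+1}\le\frac1{N+1}$. We may therefore assume that all labels are singletons. We may also assume $t=\lfloor N/2\rfloor\ge1$.

Let $\nu_x$ be the mass of $x$, and $q_x$ its label distribution. Put $z_x=\|q_x-q_0\|_2$ and $b=\Pr[y\in B]-1/2$. Since $\min\{q_x(1),q_x(2)\}\ge(1/4-z_x)_+$, and likewise for classes $3$ and $4$, every hypothesis has accuracy at most
\begin{equation}\label{eq:bench}
\tfrac12+|b|-\sum_x\nu_x(\tfrac14-z_x)_+.
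\end{equation}

The \emph{memorizer} uses $t$ examples. At an unseen point it predicts a uniformly random pair. At a seen point it predicts the first class observed there, together with a uniformly random other class. Its expected accuracy at a seen point is $\frac13+\frac23\|q_x\|_2^2=\frac12+\frac23z_x^2$. The point $x$ is seen with probability at least $t\nu_x/(1+t\nu_x)$, and $\frac23z^2+(\frac14-z)_+\ge\frac1{24}$ for all $z\ge0$. By \eqref{eq:bench} and Jensen's inequality, the expected excess risk of the memorizer is at most
\[
|b|-\frac1{24}\sum_{x\in[K]}\frac{t\nu_x^2}{1+t\nu_x}\le|b|-g,\qquad\text{where }g=\frac t{24(K+t)}.
\]

Compute the empirical estimate $\hat b$ of $b$ from $t$ other examples. Predict $\{1,2\}$ everywhere if $\hat b>g/2$, predict $\{3,4\}$ everywhere if $\hat b<-g/2$, and otherwise use the memorizer. A constant list has excess risk at most $0$ if its sign is right, and at most $2|b|$ if it is wrong. In all cases, the expected excess risk given $\hat b$ is at most
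\[
2\big(|b-\hat b|-g/2\big)_+\le\min\big\{2|b-\hat b|,\ (b-\hat b)^2/g\big\}.
\]
Since $\Ex(b-\hat b)^2\le1/(4t)$, the expectation is at most $\min\{t^{-1/2},\,6(K+t)/t^2\}\le12K^{1/3}/t$. \qed

\section{A Dichotomy for Finite Label Spaces}\label{sec:dichotomy}

Let $\F$ be a family of subsets of $\Y$ that contains the singletons and is closed under taking subsets. Let $d_\F$ be the supremum of the $d$ such that, for some $B\notin\F$, the class $\H$ realizes all of $B^d$ on some $d$ distinct points. We take it to be $0$ if there is no such $d$. Cube dimensions of this kind were used for realizable cost-sensitive learning by Bressan et al.\ \cite{Bre}. Write $\de$ and $\dt$ for the dimensions given by the easy sets (including the empty set) and by the tie-free sets.

\begin{theorem}\label{thm:dichotomy}
Let $\ell$ be a loss on a finite label space.
\begin{enumerate}
\item[(a)] If every tie-free set is easy, then $\mtr(\eps)=O(\mpac(\eps)+\eps^{-2})$ for every class.
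\item[(b)] If $\ell$ has no hidden tie, then $\mtr(\eps)=O\big(\log^2(1/\eps)(\mpac(\eps)+\eps^{-2})\big)$ for every class.
\item[(c)] If $\ell$ has a hidden tie, then it is $\gamma$-separating for some $\gamma>0$.
\end{enumerate}
\end{theorem}

Pseudometrics satisfy (a). By the triangle inequality, two labels at positive distance tie at the uniform distribution on them, and a set of diameter zero is easy. Losses with $\ell(a,y)>0$ for all $a\ne y$ satisfy (b), because their only nonempty easy sets are singletons.

The theorem rests on three lemmas.

\begin{lemma}\label{lem:upper}
For every loss, $\mtr(\eps)=O((\de+1)/\eps^2)$. If there is no hidden tie, then also
\[
\mtr(\eps)=O\Big(\log^2(1/\eps)\Big(\frac{\de}\eps+\frac{\dt+1}{\eps^2}\Big)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
For every loss, $\de/\eps+\dt/\eps^2=O(\mpac(\eps)+\eps^{-2})$.
\end{lemma}

\begin{lemma}\label{lem:hidden}
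If the tie between $B$ and $B'$ is hidden, then the hypothesis of Lemma~\ref{lem:blocks} holds for some $\gamma>0$.
\end{lemma}

Under the assumption of (a) we have $\de\le\dt$. So the first two lemmas give (a) and (b), while Lemmas~\ref{lem:hidden} and~\ref{lem:blocks} give (c). Lemma~\ref{lem:lower} adapts the standard lower bounds and is proved in Appendix~\ref{app:lower}.

\subsection{Proof of Lemma~\ref{lem:upper}: Covers and Mixability}

We use the following cover, constructed in Appendix~\ref{app:cover}. It depends only on the unlabeled points, which the learner knows whichever index is tested.

\begin{claim}\label{clm:cover}
Suppose $d_\F<\infty$. Given $x_1,\dots,x_n$ and $\alpha\in(0,1/2]$, one can construct a random set $G$ of maps from these points to nonempty members of $\F$. It has log-size $O((d_\F+1)\log^2(1/\alpha))$, and for every $h\in\H$,
\[
\Ex\min_{g\in G}\tfrac1n\big|\{i:h(x_i)\notin g(x_i)\}\big|\le2\alpha.
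\]
\end{claim}

For the first bound, let $n\ge(\de+1)/\eps^2$ and $J=\lceil\log_2(1/\eps)\rceil$. Build covers $G_j$ by easy sets with $\alpha=2^{-j}$. Let $F_j$ contain the profiles of $x\mapsto p_{g(x)}$ for $g\in G_1\cup\dots\cup G_j$. If $v$ is the profile of an optimal hypothesis, we can choose $f_j\in F_j$ with $\Ex P_S(f_j-v)_+\le2^{1-j}$.

Apply Lemma~\ref{lem:chain} with $\kappa_j=C(\de+1)j^2$ and $\eta_j=2^{j/2}\eps$. The additive term is $O(\eps\sum_jj^22^{-j/2})=O(\eps)$. Put $\lambda=6\sqrt{\kappa_J/n}=O(\eps J)$. If some $f\in F_J$ has $P_Sf\le P_Sv-\lambda$, then (I) is at most $P_Sv$. Otherwise $P_S|f_j-v|\le\lambda+2P_S(f_j-v)_+$ for every $j$, and we use (II). The error is therefore $O(\eps+\sum_j\eta_j(\lambda+2^{-j}))=O(\eps)$.

For the second bound we use mixability \cite{Vov}, which is known to give fast rates for prediction with abstention \cite{NZ}.

\begin{claim}\label{clm:mix}
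If there is no hidden tie, then there is $\eta>0$ with the following property. For every distribution $w$ on the nonempty easy subsets of a tie-free set, some mixed prediction $p$ satisfies
\[
\ell(p,y)\le-\tfrac1\eta\log\Ex_{B\sim w}\,e^{-\eta\ell_B(y)}\qquad\text{for all }y.
\]
\end{claim}

\begin{proof}
Two easy subsets $B,B'$ of a tie-free set do not tie. It follows that for some $c\in(0,1]$ and all $q$,
\[
\ell_B(q)+\ell_{B'}(q)-2\phi(q)\ge c\,\Ex_{y\sim q}(\ell_B(y)-\ell_{B'}(y))^2.
\]
Indeed, both sides are linear on each polytope $\{q:\ell(a,q)=\phi(q)\}$, so only finitely many vertices need checking. At each vertex the left side is nonnegative, and if it vanishes then so does the right side.

Averaging over independent $B,B'\sim w$ gives $\Ex_w\ell_B(q)-\phi(q)\ge c\,\Ex_{y\sim q}\mathrm{Var}_w(\ell_B(y))$. Take $\eta=c$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the right side in the claim is at least $\Ex_w\ell_B(y)-\eta\mathrm{Var}_w(\ell_B(y))$. Its expectation under any $q$ is thus at least $\phi(q)$. The minimax theorem supplies $p$.
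\end{proof}

Build a cover $G$ by easy sets and a cover $G'$ by tie-free sets, both with $\alpha=\eps$. Consider predicting the labels online. Fix $g'\in G'$. Each $g\in G$ is an expert that proposes the set $B=g(x)\cap g'(x)$, or a singleton in $g'(x)$ if this is empty, and is charged $\ell_B(y)$. Use exponential weights with rate $\eta$, and predict by Claim~\ref{clm:mix}. The logarithms telescope, so the regret is at most $(\log|G|)/\eta$.

Combine these $|G'|$ algorithms by Hedge, which adds regret at most $\sqrt{n\log|G'|}$ for losses in $[0,1]$ \cite[Theorem 2.2]{CL}. Whenever $h(x)\in g(x)\cap g'(x)$, the charge is at most $\ell(h(x),y)$. So the expected average regret against $\H$ is at most
\[
4\eps+O\Big(\frac{(\de+1)\log^2(1/\eps)}n+\sqrt{\frac{(\dt+1)\log^2(1/\eps)}n}\Big).
\]
The transductive learner orders all $n$ points at random and runs this procedure until it reaches the test point. Its transductive loss equals the expected average online loss. \qed

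\subsection{Proof of Lemma~\ref{lem:hidden}: Learning from Repeated Points}

We show that several labels observed at one point either expose a weakness of the benchmark or allow a better prediction. Let $\bar\ell=(\ell_B+\ell_{B'})/2$ and $\Y_{\ne}=\{y:\ell_B(y)\ne\ell_{B'}(y)\}$. For a word $(y_1,\dots,y_{k+1})$ and a map $\sigma:\Y^k\to\Y$, define the \emph{slack} and the \emph{gain}
\[
s_B=\min_{a\in B}\frac1{k+1}\sum_{i=1}^{k+1}\big(\ell(a,y_i)-\ell_B(y_i)\big),
\qquad
g_\sigma=\bar\ell(y_{k+1})-\ell(\sigma(y_1,\dots,y_k),y_{k+1}).
\]
Define $s_{B'}$ in the same way. Let $\mathcal M$ be the convex hull of the zero measure and the product measures $q^{\otimes(k+1)}$. For $\mu\in\mathcal M$, write $\mu f$ for the integral of $f$, and put
\[
\Phi(\mu)=\mu s_B+\mu s_{B'}+\max_\sigma\mu g_\sigma,\qquad V(\mu)=\mu(y_{k+1}\in\Y_{\ne}).
\]

\begin{claim}\label{clm:loj}
There is $\beta\in(0,1]$ such that $V\le C\Phi^\beta$ on $\mathcal M$.
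\end{claim}

\begin{proof}
For a prefix $w\in\Y^k$ of positive mass, let $q_w$ be the conditional law of the last letter. Then
\[
\max_\sigma\mu g_\sigma=\sum_w\mu(w)\big(\bar\ell(q_w)-\phi(q_w)\big),
\]
and every summand is nonnegative. The slacks are nonnegative too.

Suppose $\Phi(\mu)=0<V(\mu)$. Write $\mu$ as a finite positive combination of product measures $q^{\otimes(k+1)}$. Among the supports of these $q$ that meet $\Y_{\ne}$, let $T$ be maximal under inclusion. A word whose set of letters is $T$ has positive mass, and hence zero slack. So there are $a\in B$ and $b\in B'$ with $\ell(a,\cdot)=\ell_B$ and $\ell(b,\cdot)=\ell_{B'}$ on $T$.

Take a prefix $w$ whose set of letters is $T$. By maximality, $q_w$ has support exactly $T$. Since the gain vanishes, $\phi(q_w)=(\ell(a,q_w)+\ell(b,q_w))/2$. Thus $a$ and $b$ are both optimal at $q_w$, and their losses differ on $T\cap\Y_{\ne}$. So they tie, which is a contradiction.

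Hence $\Phi=0$ implies $V=0$. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} states that if $\Phi,V$ are continuous semialgebraic functions on a compact semialgebraic set and $\Phi^{-1}(0)\subseteq V^{-1}(0)$, then $|V|^r\le C|\Phi|$ for some $C$ and some positive integer $r$. The set $\mathcal M$ is compact and semialgebraic by the Carath\'eodory and Tarski--Seidenberg theorems, and our two functions are piecewise linear.
\end{proof}

Set $\gamma=\beta/(48k+32)$, $t=\lceil K^{1-2\gamma}\rceil$ and $\lambda=t^{-1/4}$. Fix a distribution with point masses $\nu_x$ and label distributions $q_x$. Put $u=\Ex\ell_B(y)$, $u'=\Ex\ell_{B'}(y)$ and $V_0=\Pr[y\in\Y_{\ne}]$.

The \emph{vote} estimates $u-u'$ from $r$ examples and accordingly predicts $p_B$ or $p_{B'}$ everywhere. Every hypothesis has risk at least $\min\{u,u'\}$. So the excess risk of the vote is at most the absolute estimation error, whose mean is at most $\sqrt{V_0/r}$. For $N<2t$ this is $O(\sqrt t/(N+1))$, as required. It remains to obtain excess risk $O(K^{-1/2-\gamma})$ from $2t$ examples.

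In a sample of size $t$, split the $N_x$ labels observed at each $x$ into consecutive words of length $k+1$, discarding the remainder. Let $\hat\mu$ be the counting measure of these words, divided by $t$. Its expectation is
\[
\mu=\sum_x\omega_x\,q_x^{\otimes(k+1)}\in\mathcal M,\qquad\omega_x=\frac1t\,\Ex\Big\lfloor\frac{N_x}{k+1}\Big\rfloor\le\nu_x.
\]
We make three observations.
\begin{enumerate}
\item Every hypothesis has risk at least $\min\{u+\mu s_B,\ u'+\mu s_{B'}\}$. This holds because the mean of $s_B$ under $q_x^{\otimes(k+1)}$ is at most $\min_{a\in B}\ell(a,q_x)-\ell_B(q_x)$.

\item For each $\sigma$, some rule using $t$ examples has expected risk at most $(u+u')/2-\mu g_\sigma$. The rule keeps the first $r$ examples, with $r$ uniform in $\{0,\dots,t-1\}$. If the number kept at $x$ is $k$ modulo $k+1$, it applies $\sigma$ to the last $k$ labels at $x$. Otherwise it predicts $(p_B+p_{B'})/2$. To get the bound, regard example $r+1$ as the test point and average over $r$.

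\item For $\vartheta\in(0,1]$, we have $V_0\le K\vartheta/t+C\vartheta^{-k}V(\mu)$. Indeed, the points with $t\nu_x<\vartheta$ have total mass at most $K\vartheta/t$, and the others satisfy $\omega_x\ge c\vartheta^k\nu_x$. If $t\nu_x\ge2k$, this follows from $\lfloor N_x/(k+1)\rfloor\ge(N_x-k)/(k+1)$. If $t\nu_x<2k$, it follows from $\Pr[N_x=k+1]\ge c(t\nu_x)^{k+1}$.
\end{enumerate}

Use the first $t$ examples to estimate $u$, $u'$, $\mu s_B$, $\mu s_{B'}$ and every $\mu g_\sigma$. All estimates are within $\lambda$, except with probability $Ce^{-c\sqrt t}$. For the word statistics, this follows from Hoeffding's inequality given the unlabeled points, and McDiarmid's inequality for the conditional mean, which changes by at most $2/t$ when one point changes. The exceptional event contributes a negligible amount, so assume the estimates are accurate. The learner follows the first case that applies.
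\begin{itemize}
\item If the estimates of $u$ and $u'$ differ by more than $2\lambda$, it predicts whichever of $p_B,p_{B'}$ has the smaller estimate. In all later cases $|u-u'|\le4\lambda$.
\item If $\hat\mu s_B\ge5\lambda$, it predicts $p_{B'}$. If $\hat\mu s_{B'}\ge5\lambda$, it predicts $p_B$.
\item If $\hat\mu g_\sigma\ge5\lambda$ for some $\sigma$, it runs the rule of observation 2 on the other $t$ examples.
\item Otherwise it runs the vote on the other $t$ examples.
\end{itemize}
By observations 1 and 2, the expected excess risk is nonpositive in the first three cases. In the last case $\Phi(\mu)\le18\lambda$. Since $t\ge\sqrt K$, Claim~\ref{clm:loj} gives $V(\mu)\le CK^{-\beta/8}$. Observation 3 with $\vartheta=K^{-6\gamma}$ then gives $V_0\le CK^{-4\gamma}$. The expected excess risk is at most $\sqrt{V_0/t}=O(K^{-1/2-\gamma})$. \qed

\section{Conclusion}

On finite label spaces, the binary equivalence of \cite{DKY} extends, up to logarithms, to exactly the losses without a hidden tie. For the other losses the models are polynomially separated, and the largest possible exponent is $1/3$. We have not determined which logarithms in Theorems~\ref{thm:reduction} and~\ref{thm:dichotomy}(b) are necessary. Nor have we found the exact exponent of each loss with a hidden tie. The proof of Lemma~\ref{lem:hidden} suggests that it depends on how many labels must be seen at one point before the tie can be broken.

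\appendix

\section{Rounding and Padding for Finite and List Losses}\label{app:padding}

Suppose $\Y$ is finite. There are finitely many $u:\Y\to\V$, and for each one the value $\min_p\max_y(\ell(p,y)-u(y))$ is attained. Choose $2\theta$ below every positive value of this form, and small enough for the gaps in $\V$. This proves roundability.

For the $r$-list loss, choose $2\theta<1/(r+1)$. At most $r$ classes belong to a random list from $p$ with probability at least $1-2\theta$. Let $p'$ be a list containing all of them. If $\ell(p,y)\le2\theta$, then $\ell(p',y)=0$, as required.

Inequality \eqref{eq:third} follows from \eqref{eq:main} and the next lemma, applied with $\tau=c\eps^{2/3}$ and with $\tau=\theta/2$.

\begin{lemma}
For these losses and $4\eps\le\tau\le1$, we have $\mpac(\tau)\le C(\eps/\tau)\mpac(\eps)+C\tau^{-2}\log(2/\tau)$.
\end{lemma}

\begin{proof}
Fix $\D$ and a hypothesis $h$ with risk within $\tau/4$ of the infimum. Suppose we know an example $z$ on which $h$ has loss zero. Put $\beta=4\eps/\tau$, and run the learner of accuracy $\eps$ on the mixture $\beta\D+(1-\beta)\delta_z$. When it succeeds, its output satisfies $L_\D(\hat h)\le L_\D(h)+\tau/4$.

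Abort the run if it needs more than $4\beta\mpac(\eps)$ examples from $\D$. By Markov's inequality, it still succeeds with probability at least $1/4$. Ten independent runs all fail with probability less than $0.06$.

We try several candidates for $z$, reusing the same examples. If $\Y$ is finite, try $(x_0,a)$ for a fixed $x_0$ and every $a\in\Y$. For a list loss, try $\lceil6/\tau\rceil$ fresh examples. One of them is suitable with probability at least $1-e^{-3}$, unless $L_\D(h)>1-\tau/2$, in which case every predictor has excess risk at most $\tau$.

Finally, $O(\tau^{-2}\log(2/\tau))$ validation examples select an output within $\tau/2$ of the best one, with probability at least $0.9$. The total failure probability is less than $1/2$.
\end{proof}

\section{Covers from Label Elimination}\label{app:cover}

We prove Claim~\ref{clm:cover}. The base rule adapts the one-inclusion algorithm \cite{HLW} and its list version \cite{CP}, and eliminates labels in the spirit of \cite{Bre}. Put $d=d_\F$ and fix $B\notin\F$. A \emph{line} in $B^r$ is a set of $|B|$ words that agree outside one coordinate.

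\emph{Counting lines.} If $W\subseteq B^r$ has no coordinate projection equal to $B^{d+1}$, then it contains at most $d|W|$ lines. This is clear when $d=0$ or $r=0$. Otherwise, let $W_j\subseteq B^{r-1}$ be the set of prefixes with at least $j$ extensions in $W$, so that $\sum_j|W_j|=|W|$. There are $|W_{|B|}|$ lines in the last direction. A line of prefixes that lifts to $j$ lines of $W$ lies in each of $W_1,\dots,W_j$. Every $W_j$ satisfies the hypothesis with $d$, and $W_{|B|}$ satisfies it with $d-1$. By induction on $r$, the number of lines is at most
\[
|W_{|B|}|+(d-1)|W_{|B|}|+d\sum_{j<|B|}|W_j|=d|W|.
\]
The bound also holds for every subset of $W$. By Hall's theorem, we can assign each line in $W$ to one of its words so that each word receives at most $d$ lines. Fix such an assignment for $W=\H|_T\cap B^T$, for every finite set $T$ of points.

\emph{The base rule.} We are given $s$ examples labeled by $h$, and a point $x$. If $x$ is among the examples, output the singleton of its label. Otherwise, do the following for each $B\notin\F$. Let $T$ consist of $x$ and the training points with labels in $B$. The training labels determine a line in $B^T$ in direction $x$. If some word of this line is missing from $\H|_T$, eliminate that word's label at $x$. If none is missing, eliminate the label at $x$ of the word to which the line is assigned.

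The set of surviving labels contains no $B\notin\F$, so it belongs to $\F$. Output it, or any singleton if it is empty.

Consider $s+1$ points labeled by $h$, with one held out. The step for $B$ can eliminate the true label only if that label is in $B$. In that case $T$ does not depend on which point is held out, and an error means that the line is assigned to $h|_T$. This happens for at most $d$ held-out positions. By exchangeability, under any distribution the rule misses $h(x)$ with probability at most $2^kd/(s+1)$.

\emph{Boosting.} Take $\theta=1/(4k)$, and take $s=O(d+1)$ so that this probability is at most $\theta/4$. By Markov's inequality, Claim~\ref{clm:boost}(b) applies to the indicator vector of the misses. Since $h$ is unknown, run the rule on all $k^s$ labelings of each subsequence, with an arbitrary singleton output on inconsistent labelings.

For each choice of one output from each of $R$ copies, let $g(x)$ be the set of labels missing from at most a $2\theta$ fraction of the $R$ chosen sets at $x$. Since $2\theta k<1$, one of those sets contains $g(x)$, and so $g(x)\in\F$. Replace empty values by singletons, and let $G$ be the set of these maps. Its log-size is $O(Rs\log(1/\alpha))$, and Claim~\ref{clm:boost}(a) gives the error bound. \qed

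\section{PAC Lower Bounds in Terms of the Two Dimensions}\label{app:lower}

We prove Lemma~\ref{lem:lower}. Because of the additive $\eps^{-2}$, it suffices to treat cubes whose dimension is finite and exceeds a large constant. Excess risk can be negative, so we argue by concentration. Let the learner use $m$ examples.

\emph{Sets that are not easy.} Suppose $B$ is not easy and $\H$ realizes $B^{r+1}$ on $x_0,\dots,x_r$. By the minimax theorem, there is $q$ with $g=\phi(q)-\ell_B(q)>0$. Let $\beta=4\eps/g$. Give $x_0$ mass $1-\beta$ and a fixed label in $B$. Give each other $x_j$ mass $\beta/r$ and a deterministic label $y_j$, chosen in advance and independently from $q$. The excess risk of $\hat h$ is at least
\[
\frac\beta r\sum_{j=1}^r\big(\ell(\hat h(x_j),y_j)-\ell_B(y_j)\big).
\]
If $m\le gr/(40\beta)$, then with probability at least $4/5$ the learner sees at most $gr/8$ of $x_1,\dots,x_r$. Condition on such a sample and on the learner's coins. The unseen labels remain independent with law $q$, so the sum has mean at least $3gr/4$ and variance at most $r$. For large $r$, it is at least $gr/2$ with probability at least $0.9$. So for some fixed labels, the excess risk is at least $2\eps$ with probability greater than $1/2$. Hence $\mpac(\eps)\ge cr/\eps$.

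\emph{Tied labels.} Suppose $a,b$ tie at $q$ and $\H$ realizes $\{a,b\}^r$ on $x_1,\dots,x_r$. Put $\Delta=\ell(a,\cdot)-\ell(b,\cdot)$, so that $\Ex_q\Delta=0$ and $V=\Ex_q\Delta^2>0$. Let $t=8\eps/V\le1/2$. Give each $x_j$ mass $1/r$ and label distribution $q(y)(1+\sigma_jt\Delta(y))$, where the $\sigma_j$ are independent uniform signs. For $e\in\Y$, let
\[
\psi(e)=\Ex_{y\sim q}\Big[\Delta(y)\Big(\ell(e,y)-\frac{\ell(a,y)+\ell(b,y)}2\Big)\Big]\in[-1,1].
\]
At $x_j$, the risk of $e$ exceeds that of the better of $a,b$ by exactly $\ell(e,q)-\phi(q)+t(V/2+\sigma_j\psi(e))$. So the excess risk of $\hat h$ is at least
\[
t\Big(\frac V2+\frac1r\sum_{j=1}^r\sigma_j\psi(\hat h(x_j))\Big).
\]
Given the sample and the learner's coins, the signs are independent. Call their conditional means $\mu_j$. The two label distributions have relative entropy $O(t^2)$, so Pinsker's inequality gives $\Ex|\mu_j|=O(t\sqrt{m/r})$. If $m\le cr/t^2$, then $\frac1r\sum_j|\mu_j|\le V/8$ with probability at least $4/5$. On that event and for large $r$, Chebyshev's inequality shows that the excess risk is at least $tV/4=2\eps$ with conditional probability at least $0.9$. Hence $\mpac(\eps)\ge cr/\eps^2$. \qed

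\end{document}
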